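# A Direct Proof of the Complexity of Cautious Reasoning with Weak Constraints

Claude

*Autonomous unpublished manuscript*

Cautious reasoning on ground disjunctive logic programs with weak constraints is $\Delta_3^P$-complete, and it remains hard when the rules contain no negation. This is the main complexity theorem in the account of the DLV system by Leone et al. Their proof takes the hardness of brave reasoning from earlier work and transfers it by two program transformations.

This paper gives a short proof from the definition of $\Delta_3^P$. It uses only the Cook–Levin construction and the quantifier characterization of $\Sigma_2^P$. The reduction turns each clause of a Cook–Levin formula into one positive rule, and the resulting program has exactly one optimal answer set, so that brave and cautious reasoning are settled together. Small variations yield the known results on head-cycle free ground programs and on optimal answer set checking.

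## 1. INTRODUCTION

Weak constraints [Buccafurri et al. 2000] add optimization to disjunctive logic programming under the answer set semantics [Gelfond and Lifschitz 1991]. They rank the answer sets of a program, and an atom is a cautious consequence if it holds in all the best ones. Leone et al. [2002, Theorem 4.8] proved that this problem is $\Delta_3^P$-complete for ground programs, even if the rules are positive. Later results, for instance on aggregates [Faber et al. 2008], rest on their theorem.

The difficulty lies in the lower bound. Leone et al. cite the $\Delta_3^P$-hardness of brave reasoning from [Buccafurri et al. 2000]. They then modify the program once to prefer the query atom, and a second time to handle programs without answer sets. The standard way to obtain a bound like the cited one is to start from Krentel's complete problem on lexicographically extreme assignments of a quantified formula [Krentel 1992], and to express the order by priority levels; see [Mazzotta et al. 2024] for a recent instance. A reader who wants the whole argument thus has to follow a chain of reductions through several papers.

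We replace this chain by one reduction. Its underlying ideas are known. The observation that the correct oracle answers form the greatest sequence whose positive answers can be certified is due to Krentel [1988; 1992]; Creignou et al. [2018] give a direct exposition for $\Delta_2^P$. Testing a universal condition by saturation is due to Eiter and Gottlob [1993; 1995]. Janhunen et al. [2006, Definition 5.1] saturate clauses written directly as disjunctive rules, and our checking rules are a stripped-down form of theirs. Holding atoms fixed by complementary copies is a familiar device from circumscription [de Kleer and Konolige 1989]. Our contribution is a shorter proof built from these ideas, with the following features.

(1) We stop Krentel's argument at a co-NP condition on strings of fixed length. The ordinary Cook–Levin formula for the complement of this condition is all that the program needs. No intermediate complete problem is involved.

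(2) The program has three rule schemata, all positive, and its relevant answer sets are identified by one comparison of sets.

(3) The optimal answer set is unique. Hence no reduction from brave to cautious reasoning is needed, and the case without answer sets does not arise in the lower bound.

Section 2 fixes the language. Section 3 contains the proof, which is all in Section 3.3, followed by some consequences and a comparison with earlier arguments. Section 4 concludes.

## 2. CORE LANGUAGE

All programs in this paper are ground.

### 2.1 Syntax

A *literal* is an atom $p$ or a strongly negated atom $\neg p$. A *program* $\mathcal P$ is a finite set of *rules* and *weak constraints*, which have the respective forms

$$a_1\vee\dots\vee a_h \ \text{:-}\ b_1,\dots,b_j,\ \mathrm{not}\ b_{j+1},\dots,\mathrm{not}\ b_k.$$

$$:\sim\ b_1,\dots,b_j,\ \mathrm{not}\ b_{j+1},\dots,\mathrm{not}\ b_k.\quad [\mathit{weight}:\mathit{level}]$$

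Here the $a_i$ and $b_i$ are literals. Weights and levels are positive integers, which may be written in binary. We write $Rules(\mathcal P)$ for the set of rules. A rule is *positive* if it does not contain $\mathrm{not}$.

### 2.2 Semantics

A consistent set $M$ of literals is a *model* of a set of positive rules if it meets the head of each rule whose body it includes. The *reduct* of a set of rules by $M$ is obtained by deleting each rule that contains $\mathrm{not}\ b$ for some $b\in M$, and erasing all remaining expressions $\mathrm{not}\ b$. The set $M$ is an *answer set* of the rules if it is a minimal model of the reduct. For positive rules, answer sets are just minimal models.

The set $M$ *violates* a weak constraint if the body is true in $M$. Answer sets of $Rules(\mathcal P)$ are compared by the total weight they violate at the highest level, then at the next level, and so on. The best ones are the *optimal answer sets* of $\mathcal P$.

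Let $W$ be one plus the sum of all weights, and let $d$ be the number of levels that occur. Read the violated weights of these levels, highest level first, as the digits of a number $cost(M)<W^d$ in base $W$. This number is computable in polynomial time, and the optimal answer sets are those of least cost. The objective function of Leone et al. induces the same order, because it makes one unit at any level outweigh all lower levels together.

## 3. THE COMPLEXITY OF REASONING WITH WEAK CONSTRAINTS

### 3.1 Background on the Polynomial Hierarchy

Recall that $\Sigma_2^P=\mathrm{NP}^{\mathrm{NP}}$, $\Pi_2^P=\text{co-}\Sigma_2^P$, $\Delta_2^P=\mathrm P^{\mathrm{NP}}$, and $\Delta_3^P=\mathrm P^{\Sigma_2^P}$. Hardness always refers to logarithmic-space reductions. We use two textbook facts [Papadimitriou 1994, Chapters 8 and 17].

**(F1)** *Quantifier characterization.* A set $B$ is in $\Sigma_2^P$ if and only if there are a polynomial $p$ and a relation $R$ in co-NP such that $q\in B$ iff $(q,y)\in R$ for some $y\in\{0,1\}^{p(|q|)}$. We call such a $y$ a *witness* for $q$.

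**(F2)** *Cook–Levin construction.* Let $N$ be a set of pairs in NP, and let $n$ be a polynomial in the length of the input $I$. From $I$ one can compute in logarithmic space a CNF $\varphi$ over variables $X=\{x_1,\dots,x_n\}$ and further variables $Z$ such that, for all $u\in\{0,1\}^n$, we have $(I,u)\in N$ iff $\varphi[X/u]$ is satisfiable.

The formula in (F2) is the usual one, with the input bits that hold $u$ left free.

### 3.2 Fragments and Problems Considered

We keep the notation of Leone et al. The full language is DLV$[\vee,\mathrm{not},w]$. Omitting $\mathrm{not}$ means that all rules are positive, and omitting $\vee$ means that there is no disjunction. As in their paper, weak constraints may contain $\mathrm{not}$ in every fragment.

Given $\mathcal P$ and an atom $A$, *cautious reasoning* asks whether $A$ is in all optimal answer sets of $\mathcal P$, and *brave reasoning* asks whether it is in at least one. Given $\mathcal P$ and $M$, *answer set checking* asks whether $M$ is an optimal answer set of $\mathcal P$.

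### 3.3 Derivation of the Main Result

For a CNF $\varphi$ over disjoint sets of variables $X=\{x_1,\dots,x_n\}$ and $Z$, let

$$U(\varphi)=\{u\in\{0,1\}^n \mid \varphi[X/u]\text{ is unsatisfiable}\}.$$

Strings are ordered lexicographically, with the first bit most significant. Our first lemma shows that a $\Delta_3^P$ computation can be read off $\max U(\varphi)$. The second shows that a program finds this string.

**LEMMA 3.1.** *Let $L\in\Delta_3^P$. From an instance $I$ one can compute in logarithmic space a CNF $\varphi$ and an index $m$ such that $U(\varphi)\neq\emptyset$, and $I\in L$ iff bit $m$ of $\max U(\varphi)$ is 1.*

PROOF. Let a machine $T$ decide $L$ with an oracle $B\in\Sigma_2^P$. We may assume that $B$ and its complement are nonempty, and that $T$ is clocked to run in polynomial time whatever answers it receives. By adding queries, we arrange that $T$ always asks exactly $m$ of them, with $m$ a polynomial in $|I|$. The last one is a fixed member of $B$ if $T$ is about to accept, and a fixed nonmember otherwise. Thus, if $a=a_1\dots a_m$ lists the correct answers, then $I\in L$ iff $a_m=1$.

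Take $R$ from (F1). By letting $R$ ignore surplus bits, we give the witnesses for all possible queries on $I$ a common polynomial length. For $b\in\{0,1\}^m$, let $q_i(b)$ be the query asked after the answers $b_1,\dots,b_{i-1}$. Call a string $u=b_1\dots b_m\,y_1\dots y_m$ *certified* if

$$(q_i(b),y_i)\in R\quad\text{for every } i \text{ with } b_i=1 .$$

Failure to be certified is an NP property of $(I,u)$: guess $i$ with $b_i=1$, compute $q_i(b)$, and verify that $(q_i(b),y_i)\notin R$. So (F2) yields a CNF $\varphi$ for which $U(\varphi)$ is the set of certified strings.

Some certified string begins with $a$. Hence $\max U(\varphi)$ exists and begins with some $b\ge a$. If $b>a$, then $b_i=1$ and $a_i=0$ at the first position $i$ where they differ. But then $q_i(b)=q_i(a)\notin B$, and this query has no witness. So $b=a$. □

For a clause $C$, let $C^+$ and $C^-$ be the sets of variables that occur in it positively and negatively. With fresh atoms $s,\bar x_1,\dots,\bar x_n$, define the program $\mathcal P_\varphi$ as follows.

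$$
\begin{array}{llll}
(1) & x_i\vee\bar x_i. & 1\le i\le n & \textbf{Guess}\\[4pt]
(2) & s\vee\bigvee C^+\ \text{:-}\ C^-. & C \text{ a clause of }\varphi & \textbf{Check}\\
(3) & z\ \text{:-}\ s. & z\in Z & \\[4pt]
(4) & :\sim \mathrm{not}\ s.\quad [1:n+1] & & \textbf{Optimize}\\
(5) & :\sim \mathrm{not}\ x_i.\quad [1:n+1-i] & 1\le i\le n &
\end{array}
$$

Rule (2) is simply the clause $s\vee C$. For $u\in\{0,1\}^n$, put

$$G_u=\{x_i\mid u_i=1\}\cup\{\bar x_i\mid u_i=0\},\qquad M_u=G_u\cup Z\cup\{s\}.$$

**LEMMA 3.2.** *If $U(\varphi)\ne\emptyset$, then $\mathcal P_\varphi$ has exactly one optimal answer set, namely $M_u$ for $u=\max U(\varphi)$.*

PROOF. Each $M_u$ is a model of the rules. By (1) and (3), each model containing $s$ includes some $M_u$. So an answer set containing $s$ must be one of the $M_u$.

A model properly contained in $M_u$ includes $G_u$ by (1), and therefore omits $s$ by (3). So it has the form $G_u\cup Z'$ with $Z'\subseteq Z$. A set of this form is a model exactly when $Z'$, read as a truth assignment, satisfies $\varphi[X/u]$. Hence $M_u$ is an answer set iff $u\in U(\varphi)$.

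Since $U(\varphi)\neq\emptyset$, constraint (4) selects precisely these answer sets. Among them, the constraints (5) select the one with the greatest $u$. □

**THEOREM 3.3.** *Cautious reasoning on ground DLV$[\vee,\mathrm{not},w]$ programs is $\Delta_3^P$-complete, and so is brave reasoning. Hardness holds even for DLV$[\vee,w]$ programs that have exactly one optimal answer set and use neither strong negation nor rules with empty heads.*

PROOF. *Membership.* Append one bit to the cost: let $c(M)=2\,cost(M)+1$ if $A\in M$, and $c(M)=2\,cost(M)$ otherwise. By (F1), it is in $\Sigma_2^P$ to decide whether $Rules(\mathcal P)$ has an answer set $M$ with $c(M)\le k$. Indeed, one guesses $M$, and the minimality test is in co-NP. Binary search over $k<2W^d$ uses polynomially many such queries. It finds the least value of $c$ on an answer set, or finds that there is no answer set. The least value is even exactly when some optimal answer set omits $A$, that is, when $A$ is not a cautious consequence. For brave reasoning, reverse the appended bit.

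*Hardness.* Let $L\in\Delta_3^P$. Map an instance $I$ to the program $\mathcal P_\varphi$ and the atom $x_m$, with $\varphi$ and $m$ from Lemma 3.1. This takes logarithmic space. By Lemma 3.2, the program has exactly one optimal answer set, and this set contains $x_m$ iff $I\in L$. □

### 3.4 Further Results

The main proof is now complete. We add that the same arguments give the other intractable cases treated by Leone et al. [2002, Theorems 4.11 and 4.14(2),(3)].

The symbol $\vee_h$ restricts a fragment to *head-cycle free* programs. In these, the literals can be assigned integers so that, in each rule, the head literals get distinct values and no positive body literal exceeds a head literal. For such programs we use one more published fact: whether $M$ is an answer set of $Rules(\mathcal P)$ is decidable in polynomial time [Ben-Eliyahu and Dechter 1994].

Both head-cycle free reductions below have as their only rules the facts $t\vee\bar t$, one for each variable $t$. Their answer sets therefore correspond to truth assignments. Replacing each fact by $t\ \text{:-}\ \mathrm{not}\ \bar t$ and $\bar t\ \text{:-}\ \mathrm{not}\ t$ preserves these answer sets, so hardness for DLV$[\vee_h,w]$ carries over to DLV$[\mathrm{not},w]$. In a body, $\mathrm{not}\ C^+$ lists $\mathrm{not}\ t$ for all $t\in C^+$.

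**THEOREM 3.4.** *Cautious and brave reasoning on ground DLV$[\vee_h,\mathrm{not},w]$ programs are $\Delta_2^P$-complete. Hardness holds for DLV$[\vee_h,w]$ and for DLV$[\mathrm{not},w]$.*

PROOF. *Membership.* The queries in the proof of Theorem 3.3 are now in NP.

*Hardness.* For $L\in\Delta_2^P$, follow the proof of Lemma 3.1 with $B\in\mathrm{NP}$ and $R\in\mathrm P$. Being certified is now decidable in polynomial time. So (F2) gives a CNF $\psi$ such that $\psi[X/u]$ is satisfiable iff $u$ is certified. Take the facts $t\vee\bar t$ for all variables of $\psi$, the constraints (5), and

$$:\sim C^-,\ \mathrm{not}\ C^+.\quad[1:n+1]\qquad\text{for each clause $C$ of }\psi.$$

As $\psi$ is satisfiable, every optimal answer set satisfies it, and by (5) assigns to $X$ the greatest certified string. So it contains $x_m$ iff $I\in L$. □

**THEOREM 3.5.** *Answer set checking for ground programs is*

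(1) *$\Pi_2^P$-complete for DLV$[\vee,\mathrm{not},w]$, and hard for DLV$[\vee,w]$;*

(2) *co-NP-complete for DLV$[\vee_h,\mathrm{not},w]$, and hard for DLV$[\vee_h,w]$ and DLV$[\mathrm{not},w]$.*

PROOF. *Membership.* The set $M$ fails the check iff it is not an answer set of $Rules(\mathcal P)$, or some answer set has smaller cost. This condition is in $\Sigma_2^P$ in the first case and in NP in the second.

*Hardness.* For the first case, let $B\in\Sigma_2^P$, take $R$ and $p$ from (F1), and let $n=1+p(|I|)$. The condition "$u=0^n$, or $u=1y$ with $(I,y)\in R$" is in co-NP. Applying (F2) to its complement gives a CNF $\varphi$ for which $U(\varphi)$ is the set of these $u$. By Lemma 3.2, $M_{0^n}$ is optimal for $\mathcal P_\varphi$ iff $I\notin B$.

For the second case, let $\psi$ be a CNF and $e$ a fresh variable. Take the facts $t\vee\bar t$ for $e$ and all variables of $\psi$. Add the constraint $:\sim \mathrm{not}\ e.\ [1:1]$ and, for each clause $C$, the constraint $:\sim e,\ C^-,\ \mathrm{not}\ C^+.\ [1:2]$. The set of all barred atoms is an answer set of cost 1. An answer set of cost 0 exists iff $\psi$ is satisfiable. So the former set is optimal iff $\psi$ is unsatisfiable. □

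### 3.5 Summary and Discussion

Table I lists what the proof of Theorem 3.3 dispenses with.

| Step | Earlier arguments | This paper |
|---|---|---|
| Removing the oracle | Optimization classes and their complete problems [Krentel 1992]; for $\Delta_2^P$, an intermediate machine problem and an extended Cook–Levin formula [Creignou et al. 2018] | One co-NP condition and the unmodified Cook–Levin formula |
| Universal check | A guess and two atoms per universal variable [Eiter and Gottlob 1995]; or auxiliary atoms for clauses and default negation [Janhunen et al. 2006] | Each clause is one positive rule, with no copies of $Z$ and no clause atoms |
| From brave to cautious | Two program transformations [Leone et al. 2002] | Not needed |
| Upper bound | Two kinds of oracle query [Leone et al. 2002] | One kind of query |

Table I. Comparison with Earlier Arguments

The proof also shows how much negation the theorem needs. In $\mathcal P_\varphi$ we may replace $\mathrm{not}\ x_i$ by $\bar x_i$ in (5), because the two agree on every $M_u$. So a single occurrence of $\mathrm{not}$, the one in (4), suffices for hardness.

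For cautious reasoning, this occurrence cannot be avoided unless $\Delta_2^P=\Delta_3^P$. If $\mathrm{not}$ occurs nowhere in $\mathcal P$, then $c$ is monotone under inclusion, and every model includes an answer set. The least value of $c$ on answer sets then equals its least value on models, which binary search finds with an NP oracle.

## 4. CONCLUSION

We have proved the $\Delta_3^P$-completeness of cautious reasoning for ground disjunctive programs with weak constraints, including hardness for positive rules, from two textbook facts. The lower bound comes down to two steps. The correct oracle answers begin the greatest string that makes a Cook–Levin formula unsatisfiable, and the clauses of that formula, read as rules, let weak constraints select this string.
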